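# Penalized Likelihood Recovers Compositional Representations of Sparse Random Features in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann Machines (RBM) with sparse random weights can operate in a compositional phase, where each configuration is assembled from many features. Whether fitting an RBM to data leads to this phase is a separate question. We answer it for data made of the states of that phase: noisy compositions of order $1/p$ features, out of $K\sim\alpha N$ random ternary features of density $p$. Here $\alpha>0$ is arbitrary, $p\to0$ and $Np\gg\log N$. We prove that every RBM with rectified units that nearly maximizes the likelihood, under a weak weight decay and a weak squared $L_1$ penalty, recovers the features. Up to small errors, each hidden unit copies one feature and responds only to it, and almost every feature is copied. The hidden layer may have any size $M\ge K$, all parameters are unconstrained, and $n\gg(Np)^2\log N$ examples suffice. With either penalty alone, machines that merge or split the features score as well, to leading order, as the machine built from the true features. The results concern the optimum, not the training dynamics.

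---

A generative model is most informative when its latent variables can be read one by one. Restricted Boltzmann Machines (RBM) [1] often have this property: after training, their hidden units resemble parts of the data, and new samples are obtained by recombining these parts. Tubiana and Monasson [2] attributed this behaviour to a *compositional phase*, which they found by a replica analysis of RBM with random weights. It rests on four conditions: sparse weights, a low effective temperature, thresholded hidden units and suitable visible fields. Their evidence that learning brings these conditions about was numerical, as was that of later work on protein sequences [3]. The weights of a trained machine are not independent random variables, and many different machines can fit the same data. Here we determine the trained machine itself, for data composed from an extensive set of sparse random features.

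An RBM has $N$ visible units $v_i\in\{0,1\}$ and $M$ hidden units, which we take to be Rectified Linear Units (ReLU), $h_\mu\ge0$. Its energy is
$$E[v,h]=-\sum_{i,\mu}w_{i\mu}v_ih_\mu-\sum_ig_iv_i+\sum_\mu\Big(\frac{h_\mu^2}2+\theta_\mu h_\mu\Big).$$
The law of the visible layer is
$$P_W(v)=\frac1{\mathcal Z}\exp\Big(\sum_ig_iv_i+\sum_\mu\Gamma(w_\mu\cdot v-\theta_\mu)\Big),\qquad \Gamma(y)=\log\int_0^\infty e^{yh-h^2/2}\,dh.\tag{1}$$
The *representation* of $v$ is the most likely hidden configuration, $h_\mu(v)=(w_\mu\cdot v-\theta_\mu)_+$.

The data are built from $K$ features $\xi_a\in\{0,\pm1\}^N$, the columns of a matrix $\Xi$. As in [2], the entries are independent and equal to $+1,0,-1$ with probabilities $\frac p2,1-p,\frac p2$. A feature thus involves about $d=Np$ visible units. We assume throughout that, as $N\to\infty$,
$$K/N\to\alpha\in(0,\infty),\qquad p\to0,\qquad d/\log N\to\infty.\tag{2}$$
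The density $p$ may decrease arbitrarily slowly, and there may be more features than visible units.

Fix a field $g\in\mathbb R$ and a nonzero, finitely supported measure $\nu$ on $(0,\infty)$, of total mass $\ell$. List amplitudes $s_1,\dots,s_L$, repeating each atom $s$ of $\nu$ exactly $\lfloor\nu(\{s\})/p\rfloor$ times, so that $L\sim\ell/p$. To produce an example, draw features $a_1,\dots,a_L$ independently and uniformly, one for each *slot* $j=1,\dots,L$. Then draw the $v_i$ independently, with means
$$m_i=\sigma(f_i),\qquad f_i=g+\sum_{j=1}^Ls_j\xi_{ia_j},\qquad\sigma(x)=\frac1{1+e^{-x}}.\tag{3}$$
We call this distribution $P$, and its mean $\bar v$. The amount of feature $a$ in the example is $z_a=\sum_js_j1\{a_j=a\}$. The learner sees only $v$. The fit of a machine is measured by the Kullback–Leibler divergence $D=\mathrm{KL}(P\,\|\,P_W)$.

We ask that these examples be the states of a compositional phase. Let $U_\nu$ be the sum of the points of a Poisson process of intensity $\nu$, taken with independent random signs. Write $\mathrm{sp}(x)=\log(1+e^x)$ and, for an inverse temperature $\beta>0$,
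$$\mathcal F(\nu)=\mathbb E\,\mathrm{sp}(g+U_\nu)-\frac1{2\beta}\int s^2\,d\nu(s).\tag{4}$$
Up to sign and normalization, this is a finite-temperature counterpart, without crosstalk, of the energy $e_\ell$ of [2]. Our assumption is:

**(C)** *The measure $\nu\neq0$ maximizes $\mathcal F$ among finitely supported measures on $(0,\infty)$.*

The *reference machine* has one hidden unit per feature, with $w_a=\sqrt{\beta/d}\,\xi_a$, $\theta_a=d^{1/4}$ and $g_i=g$.

**Proposition.** *(a) Under (2) and (C), the reference machine has $D=o(N)$ with probability tending to one.*

*(b) If $\cosh g>2$, there is a nonempty interval $(\beta_c,\beta_1)$ of values of $\beta$ for each of which (C) holds with a single atom, $\nu=\ell\delta_s$. Moreover $\beta_c\to\infty$ as $|g|\to\infty$.*

We now train a machine on $n$ independent examples. The objective is
$$\mathcal L=\frac1n\sum_{k=1}^n\log P_W(v^k)-\lambda\,\Omega,\qquad\Omega=\sum_\mu\Big(|w_\mu|_2^2+\frac\rho d\,|w_\mu|_1^2\Big).\tag{5}$$
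The first term of $\Omega$ is weight decay. The second is the squared $L_1$ penalty used in [2,3], and its relative strength $\rho>0$ is any fixed number. We call a machine *trained* if $\mathcal L$ is within $\lambda^2N$ of its supremum over all machines with the same number of hidden units. No constraint is placed on the weights, thresholds or fields. Since a permanently active hidden unit can act as a field, we introduce the effective fields
$$\hat g_i=g_i+\sum_\mu w_{i\mu}\Gamma'(w_\mu\cdot\bar v-\theta_\mu).$$

**Theorem 1.** *Assume (2), (C) and $n/(d^2\log N)\to\infty$, and fix $\rho,\varepsilon>0$. For every sufficiently small fixed $\lambda>0$, the following holds with probability tending to one over the features and the examples.*

*Every trained machine with $M\ge K$ hidden units has $D\le\varepsilon N$. It also has a set $\mathcal G$ of hidden units, each with a feature $a(\mu)$ and a gain $c_\mu>0$, such that:*

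*(i) (Sparse weights.) $\sum_{\mu\notin\mathcal G}|w_\mu|_2^2\le\varepsilon N$, and for $\mu\in\mathcal G$,*
$$\big|w_\mu-c_\mu\,\xi_{a(\mu)}/\sqrt d\,\big|_2\le\varepsilon c_\mu .$$

*(ii) (Temperature.)*
$$\sum_{a=1}^K\Big|\beta-\sum_{\mu\in\mathcal G:\,a(\mu)=a}c_\mu^2\Big|\le\varepsilon N .$$

*(iii) (Thresholds.) For $\mu\in\mathcal G$, we have $c_\mu/\varepsilon\le\theta_\mu-w_\mu\cdot\bar v\le\varepsilon c_\mu\sqrt d$ and $P(h_\mu(v)>0)\le\varepsilon$.*

*(iv) (Fields.) $\sum_i|\hat g_i-g|\le\varepsilon N$.*

*(v) (Representation.) For $\mu\in\mathcal G$ and a new example,*
$$\mathbb E_P\Big(h_\mu(v)-\frac{c_\mu\sqrt d}\beta\,z_{a(\mu)}\Big)^2\le\varepsilon c_\mu^2 .$$

Statements (i)–(iv) are the four structural conditions of [2], obtained here as consequences of learning. In (v), the term $c_\mu\sqrt d\,z_{a(\mu)}/\beta$ has mean square of order $c_\mu^2$, so the error is small in relative terms. The hidden layer therefore reads out which $L\sim\ell/p$ features make up a new example, and with which amplitudes. When $M=K$, units and features are matched one to one outside a fraction $O(\varepsilon)$. When $M$ is larger, the extra units either duplicate features or carry little weight in total. The number of examples needed is polynomial in $d$ and $\log N$, although the number of compositions is superpolynomial in $N$.

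The proof compares the data with slightly perturbed distributions. A machine with small $D$ cannot assign to any of them a free energy much below that of the data. Weakening the features shows that each of the two norms in $\Omega$ must sum to about $\beta K$ at least. Both bounds can be attained together only if the units copy single features. Correlating the thermal noise along the features costs entropy at second order, but gains energy at first order unless the thresholds are high. Finally, weakening a chosen subset of the features shows that each must receive its share of the weights.

The two penalties do different jobs.

**Theorem 2.** *Assume (2) and (C). There are two machines, constructed from $\Xi$, which have $D=o(N)$ and the following properties with probability tending to one.*

*(a) (Merging.) The first has $K$ hidden units and the same value of $\sum_\mu|w_\mu|_2^2$ as the reference machine. All but $o(K)$ of its weight vectors have cosine $o(1)$ with every feature. If $p\ge N^{-1/12}$ these vectors are dense: each of their entries, multiplied by $\sqrt{N/\beta}$, converges in law to a standard Gaussian.*

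*(b) (Splitting.) The second has $2K$ hidden units and, to leading order, the same value of $\sum_\mu|w_\mu|_1^2$ as the reference machine. Each of its weight vectors has cosine at most $2^{-1/2}+o(1)$ with every feature.*

Part (a) holds although rectification breaks the rotation invariance of the hidden layer. Projective planes provide orthogonal matrices that are almost nonnegative and yet far from permutations. In this model, therefore, likelihood and weight decay do not distinguish at order $N$ between the reference machine and a dense one. An arbitrarily small $\rho>0$ does.

These results connect to several lines of work. Simultaneous retrieval of diluted patterns at low load was found by Agliari and collaborators [4]. The free energy of the Hopfield model at extensive load has recently been obtained rigorously [5]. Like the theory in [2], these works concern prescribed random weights. Learning has been analysed by mean-field methods with finitely many signal modes [6] or hidden units [7]. The one-to-one and many-to-one solutions of [7] are finite analogues of (ii).

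On the rigorous side, algorithms for RBM [8] learn the visible distribution or its interaction graph, with costs controlled by degrees or $L_1$ norms that diverge in our setting. Domingo-Enrich and collaborators [9] bound the divergence reached by maximum likelihood in shallow energy models, without identifying the units. Dedicated algorithms recover features in related generative models [10], so our point is that the RBM objective itself selects them. That nonnegativity and norm minimization can separate sources is known for autoencoders [11], and mixing two penalties is the idea of the elastic net [12]. To our knowledge, Theorem 1 is the first result that identifies the individual hidden units of a likelihood-trained RBM in the compositional phase at extensive load.

Three questions remain. The first is whether gradient ascent reaches the machines of Theorem 1. The second is the full extent of the region where (C) holds, which we have verified only near the onset of the phase. The third is what a trained machine does with data that violate (C).

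---

# Supplemental Material

## I. Random features

### A. Notation and elementary bounds

Constants $C,c>0$ depend only on $\alpha,\beta,g,\nu,\rho$, and on any parameter shown as a subscript. We use the Bernstein, Efron–Stein, Gaussian Poincaré and contraction inequalities in their standard forms [13].

The function $\Gamma''(y)$ is the variance of a Gaussian $\mathcal N(y,1)$ conditioned to be positive. It increases from $0$ to $1$ [14], and $\Gamma''(0)=1-2/\pi$. The usual Gaussian tail bounds give $0<\Gamma'(y)-y_+\le C/(1+|y|)$.

Set
$$\omega=p+\frac{\log N}d\to0,\qquad\delta=\omega^{1/10},\qquad\|w\|^2=|w|_2^2+\frac{|w|_1^2}d .$$
Write $x\prec w$ if $|x_i|\le|w_i|$ for all $i$. The letters $X,X'$ each denote either $\Xi$ or the centred matrix $(\xi_{ia}^2-p)$. Its columns are $X_a$, and $\bar X=K^{-1}\sum_aX_a$. With high probability:

- **(R1)** Every row of $\Xi$ has $(1+o(1))Kp/2$ entries of each sign, and every column has $(1+o(1))d/2$.
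- **(R2)** The supports of two distinct rows, or of two distinct columns, have at most $C\omega d$ points in common.
- **(R3)** The operator norm of $X$ is at most $C\sqrt d$.

The first two statements follow from Bernstein's inequality. For the third, a matrix with independent centred entries bounded by $1$, whose variances sum to at most $Cd$ along each row and column, has norm $O(\sqrt d+\sqrt{\log N})$ with high probability [15].

The features that overlap strongly with a vector $w$ form the set
$$\mathcal S(w)=\{a:\tau_a(w)>\delta\sqrt d\,\|w\|\},\qquad\tau_a(w)=\sum_i|w_i\xi_{ia}| .$$
We have $\tau_a=\sum_i|w_i|(\xi_{ia}^2-p)+p|w|_1$ and $p=o(\delta)$. Hence (R3) gives
$$\sum_{a\in\mathcal S(w)}\tau_a(w)^2\le Cd\|w\|^2,\qquad|\mathcal S(w)|\le C\delta^{-2}.\tag{S1}$$
For $a\notin\mathcal S(w)$ and $x\prec w$, we have $|x\cdot X_a|\le2\delta\sqrt d\,\|w\|$.

### B. Uniform estimates outside $\mathcal S(w)$

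**Lemma 1.** *With high probability, the following hold uniformly over $\|w\|=1$ and $x,x'\prec w$.*

*(a) Fix $T\ge1$. If $|x|_\infty\le\delta$ and $\mathcal A$ is a set of at most $Td$ features disjoint from $\mathcal S(w)$, then $\sum_{a\in\mathcal A}(x\cdot X_a)^2=o(d)$.*

*(b) $\sum_{a\notin\mathcal S(w)}\sum_{i\ne k}x_ix'_kX_{ia}X'_{ka}=o(d)$.*

*(c) $x\cdot\bar X=o(\sqrt p)$.*

*Proof.* Put $\Lambda=d\log(1/p)$ and fix $\epsilon\in(0,1)$.

*A tail bound.* Let $Y$ be a deterministic matrix with $\sum Y_{ia}^2\le C_0d$ and entries bounded by a constant $R$. We have $\log\mathbb Ee^{tX_{ia}}\le pt^2e^{|t|}$. Chernoff's bound with parameter $\log(1/p)/(2R)$ then gives, for large $N$,
$$\mathbb P\big(|\langle Y,X\rangle|>\epsilon d\big)\le2e^{-\epsilon\Lambda/(4R)} .$$
If the entries of $Y$ are not bounded, those exceeding $R=C_0/\epsilon$ contribute at most $\epsilon d$. So $|\langle Y,X\rangle|\le2\epsilon d$ holds with high probability for a whole family of matrices with $\sum Y_{ia}^2\le C_0d$, in either of two cases:

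1. the family has $e^{O(\Lambda)}$ members, whose entries are uniformly $o(1)$;
2. the family has at most $e^{\epsilon^2\Lambda/(8C_0)}$ members.

By conditioning, each $Y$ may also be random, provided it is supported on a fixed set of rows and depends only on the other rows of $\Xi$.

*Discretization.* Take a vector with $|x|_2\le1$ and $|x|_1\le\sqrt d$, and round its entries towards zero to multiples of $\epsilon^2/\sqrt d$. This moves it by at most $\epsilon$ in $\ell_2$ and leaves at most $d/\epsilon^2$ nonzero entries. For fixed $\kappa$, at most $e^{(\kappa+o(1))\Lambda}$ rounded vectors have $\kappa d$ nonzero entries or fewer, because the values on a given support can be chosen in $e^{O(d)}$ ways.

Split a rounded vector into its *head*, the $\lfloor\kappa d\rfloor$ largest entries, and its *tail*, whose entries are at most $1/(\kappa\sqrt d)$. Choose $\kappa$ so small that pairs of heads fall under case 2, with room for an extra factor $e^{o(\Lambda)}$.

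(a) Put $y_a=(x\cdot X_a)1_{\mathcal A}(a)/(C\sqrt{Td})$. Then $|y|_2\le1$, $|y|_1\le\sqrt d$ and $|y|_\infty\le2\delta$. It suffices to show that $x^\top Xy=o(\sqrt d)$ for all such $x,y$. By (R3), rounding both vectors costs $C\epsilon\sqrt d$. Split them, and apply the tail bound to $Y=\sqrt d\,xy^\top$ for each of the four pairs of parts. The head–head pair falls under case 2. The other pairs have entries at most $2\delta/\kappa$ and fall under case 1. Finally, $\epsilon$ is arbitrary.

(b) The sum over $i\ne k$ is four times the average, over all subsets $I$ of rows, of the sum over $i\in I$, $k\notin I$. So we may assume that $x$ and $x'$ have disjoint supports. Round them, at a cost $C\epsilon d$, and split them. For each pair of parts, exchange roles if necessary so that $x$ is a tail unless both are heads.

Take $Y=xy^\top$ with $y_a=(x'\cdot X'_a)1\{a\notin\mathcal S\}$, where $\mathcal S$ ranges over all sets of at most $C\delta^{-2}$ features. There are $e^{o(d)}$ such sets. Replace $Y$ by zero unless $|y|_2\le C\sqrt d$ and $|y|_\infty\le2\delta\sqrt d$; both bounds hold for $\mathcal S=\mathcal S(w)$. The matrix $Y$ depends only on the rows in the support of $x'$, and is supported on other rows. Cases 1 and 2 apply as in (a).

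(c) We have $\mathbb E|\bar X|_4^4\le Cp^2/N$, so $|\bar X|_4\le p^{3/8}N^{-1/4}$ with high probability. Also $|x|_{4/3}\le(|x|_1|x|_2)^{1/2}\le d^{1/4}$. Hölder's inequality gives $|x\cdot\bar X|\le p^{5/8}$. ∎

By a diagonal argument, (R1)–(R3) and Lemma 1 hold with deterministic error terms on events whose probability tends to one. In Sections III–V we fix $\Xi$ in these events.

## II. The compositional phase

By (R1) and the Poisson limit theorem, $f_i-g$ converges in law to $U_\nu$, uniformly in $i$ and with bounded second moment. The same is true if one slot is omitted. Define
$$A(s)=\tfrac12\mathbb E[\sigma(g+U_\nu+s)-\sigma(g+U_\nu-s)],$$
$$B(s)=\tfrac12\mathbb E[\sigma(g+U_\nu+s)+\sigma(g+U_\nu-s)-2\sigma(g+U_\nu)].$$
Since $\sigma$ is increasing, $|B|\le A$. By the Poisson integration by parts formula, the derivative of $\mathcal F$ with respect to the position of an atom $s$ is $\nu(\{s\})(A(s)-s/\beta)$. Thus (C) implies
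$$A(s_j)=s_j/\beta\quad\text{for all }j.\tag{S2}$$

### A. The reference machine

We prove part (a) of the Proposition. Let $W=\sqrt{\beta/d}\,\Xi$, $\theta=d^{1/4}$ and $y=W^\top v$. By (R3), $|y|_2^2\le CN$. The bound on $\Gamma'$ gives
$$\big|\Gamma(y_a-\theta)-\Gamma(-\theta)-\tfrac12(y_a-\theta)_+^2\big|\le C(1+y_a^2)/\theta .$$
So, up to a constant and a uniform $o(N)$, the exponent in (1) equals
$$H(v)=\max_{h\ge0}\Big[(g\mathbf 1+Wh)\cdot v-\tfrac12|h|_2^2-\theta|h|_1\Big].$$
Consequently $D=\log\sum_ve^{H(v)}-\mathbb E_PH-\mathrm{Ent}(P)+o(N)$.

*Lower bound on the last two terms.* Take $h=\sqrt{d/\beta}\,z$. Then
$$g\mathbf 1+Wh=f,\qquad\mathbb E|h|_2^2=\frac N\beta\int s^2d\nu+o(N),\qquad\theta|h|_1\le\frac{CN\theta}{\sqrt d}=o(N).$$
The entropy of $P$ is at least the conditional entropy of $v$ given $z$. The entropy of a Bernoulli variable of mean $\sigma(f_i)$ is $\mathrm{sp}(f_i)-f_i\sigma(f_i)$. Therefore $\mathbb E_PH+\mathrm{Ent}(P)\ge N\mathcal F(\nu)-o(N)$.

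*Upper bound on the first term.* We count the possible hidden configurations, in the spirit of [16]. The maximizer $h=(y-\theta)_+$ has at most $CN/\theta^2$ nonzero entries, so rounding them down to integers loses $o(N)$. The rounded vector satisfies
$$|h|_1\le CN/\theta,\qquad|h|_2^2\le CN,\qquad|h|_\infty\le C\sqrt d .$$
There are at most $\exp(CN\log\theta/\theta)=e^{o(N)}$ such integer vectors. Put $z'=\sqrt{\beta/d}\,h$ and sum over $v$. This gives
$$\log\sum_ve^{H(v)}\le\max_{z'}\Big[\sum_i\mathrm{sp}\big(g+(\Xi z')_i\big)-\frac{Np|z'|_2^2}{2\beta}\Big]+o(N),$$
where $z'$ runs over a deterministic set of size $e^{o(N)}$, with $p|z'|_2^2\le C$ and $|z'|_\infty\le C$.

For fixed $z'$ the $N$ summands are independent and uniformly subexponential. Bernstein's inequality and a union bound let us replace them by their means, at a cost $o(N)$. Each $\xi_{ia}$ can be coupled with a sum of $\mathrm{Poisson}(p)$ random signs so that the difference is centred and has variance $O(p^2)$. Hence each mean is within $O(\sqrt p)$ of $\mathbb E\,\mathrm{sp}(g+U_{\nu'})$, where $\nu'=p\sum_{a:\,z'_a\ne0}\delta_{|z'_a|}$. The bracket is thus at most $N\mathcal F(\nu')+o(N)$, and $\mathcal F(\nu')\le\mathcal F(\nu)$ by (C). So $D=o(N)$. ∎

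### B. A region where (C) holds

We prove part (b). Put $b=\cosh g>2$ and
$$\psi(x)=\tfrac12[\mathrm{sp}(g+x)+\mathrm{sp}(g-x)]-\mathrm{sp}(g)=\tfrac12\log\frac{b+\cosh x}{b+1}.$$
For $x>0$, $\psi'''$ has the sign of $b^2-2-b\cosh x$, so it is first positive and then negative. The same computation appears for the Blume–Capel model [17].

The function $x\psi'-2\psi$ vanishes at $0$ together with its derivative, has second derivative $x\psi'''$, and tends to $-\infty$. It therefore has exactly one positive zero $x_0$, which is simple. So $\psi(x)/x^2$ has a unique, nondegenerate maximum at $x_0$. Call its value $1/(2\beta_c)$. Since $\psi(x)\le x/2$, we have $x_0\le\beta_c$. Since also $\psi''\to0$ uniformly on $[0,|g|/2]$ as $|g|\to\infty$, we have $\beta_c\to\infty$.

Regard $\mathcal F$ as a function of the finite measure $\pi=s^2\nu$ on $[0,\infty)$. An atom of $\pi$ at $0$ stands for a Gaussian component of $U$ with that variance. Let $\beta\in[\beta_c,2\beta_c]$. As $\mathrm{sp}$ is $1$-Lipschitz, removing jumps larger than $2\beta$ increases $\mathcal F$. Moreover
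$$\mathcal F\le\mathrm{sp}(g)+|\pi|^{1/2}-|\pi|/(2\beta).$$
We may therefore restrict to a weakly compact set of measures on $[0,4\beta_c]$. There $\mathcal F$ is continuous, so a maximizer exists.

The derivative of $\mathcal F$ in the direction $\delta_x$ is $V_\pi(x)-1/(2\beta)$, where
$$V_\pi(x)=\tfrac12\int_{-1}^1(1-|t|)\,\mathbb E\,\mathrm{sp}''(g+U+tx)\,dt,\qquad V_0(x)=\psi(x)/x^2 .$$
So a maximizer is carried by the maximum points of $V_\pi$, and it is nonzero when $\beta>\beta_c$.

At $\beta=\beta_c$ we have $\mathcal F-\mathrm{sp}(g)=\mathbb E[\psi(U)-U^2/(2\beta_c)]\le0$. Equality requires $U\in\{0,\pm x_0\}$, which forces $\pi=0$ because $U$ is otherwise unbounded. By compactness, the maximizers tend to $0$ as $\beta\downarrow\beta_c$. Then $V_\pi\to V_0$ in $C^2$, so $V_\pi$ has a single maximum point, close to $x_0$. The maximizer is a single atom at a positive position. ∎

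## III. The input of one hidden unit

We need distributions slightly more general than $P$. A *link* is a family of functions $\chi_i:\{0,\pm1\}^L\to[0,1]$. It defines a distribution $Q$ as in (3), with means $\chi_i(\xi_{ia_1},\dots,\xi_{ia_L})$. Put
$$u=v-\mathbb E_Qv,\qquad u_{ja}=\mathbb E_Q[u\mid a_j=a],$$
and let $\Pi$ be the product measure with the same mean as $Q$.

A *shuffled column* has independent entries, the $i$-th being drawn uniformly from row $i$ of $\Xi$. A *hybrid* is obtained from $Q$ by replacing some of the columns $\xi_{a_j}$ by independent shuffled columns. This does not change the law of the pattern seen by any single visible unit. Replacing all the columns gives $\Pi$.

Under $Q$ and under every hybrid,
$$\operatorname{Var}(w\cdot\chi)\le\operatorname{Var}(w\cdot v)\le C|w|_2^2 .\tag{S3}$$
Indeed, as a function of $a_j$ alone, $w\cdot\chi$ is a constant plus $x\cdot X_{a_j}+x'\cdot X'_{a_j}$ with $x,x'\prec w$. Its variance is at most $Cp|w|_2^2$ by (R3). For a shuffled column the same bound follows from independence. Efron–Stein sums $L=O(1/p)$ such terms, and the Bernoulli noise adds at most $|w|_2^2/4$. The bound also holds conditionally on one slot.

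The next lemma says that a hidden unit cannot tell $Q$ from $\Pi$, except through the few features in $\mathcal S(w)$.

**Lemma 2.** *Uniformly over links, over $w$, and over convex functions $G$ with $G(0)=G'(0)=0$ and $G'$ $1$-Lipschitz,*
$$\mathbb E_QG(w\cdot u)=\mathbb E_\Pi G(w\cdot u)+\frac1K\sum_{j=1}^L\sum_{a\in\mathcal S(w)}G(w\cdot u_{ja})+o(\|w\|^2).$$

*Proof.* We use Lindeberg's replacement method [18]. By scaling, assume $\|w\|=1$, and write $\mathcal S=\mathcal S(w)$. Fix $\eta,\gamma\in(0,1)$. Let $F$ be the convolution of $G$ with $\mathcal N(0,\eta^2)$. Then $|F-G|\le\eta^2$ and $|F'-G'|\le\eta$, and the derivatives of $F$ of orders $2,3,4$ are $O_\eta(1)$.

Write $\mathbb E_m$ for expectation under the product measure of mean $m$, and set $\Psi(m)=\mathbb E_mF(w\cdot u)$. This function is affine in each coordinate. For any smooth $\phi$,
$$\big|\mathbb E_{m+\Delta}\,\phi(w\cdot u)-\mathbb E_m\,\phi(w\cdot u+w\cdot\Delta)\big|\le|\phi''|_\infty\sum_iw_i^2|\Delta_i| .\tag{S4}$$
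This follows by differentiating $\mathbb E_{m+t\Delta}\,\phi(w\cdot u+(1-t)w\cdot\Delta)$ in $t$.

*Step 1: one replacement.* Replace the columns one at a time. At step $j$, condition on the other columns. Let $m+\Delta_a$ be the mean of $v$ when $a_j=a$, with $\sum_a\Delta_a=0$. Then $|\Delta_{ia}|\le\min(1,|\xi_{ia}|+2p)$. A shuffled column gives exactly $\Psi(m)$. So the difference at this step is $K^{-1}\sum_aR(\Delta_a)$, where
$$R(\Delta)=\Psi(m+\Delta)-\Psi(m)-\nabla\Psi(m)\cdot\Delta .$$
We shall prove that, after averaging over the other columns,
$$\mathbb E\sum_aR(\Delta_a)=\sum_{a\in\mathcal S}G(w\cdot u_{ja})+O_\eta(\gamma d)+o(d).\tag{S5}$$
Since $Ld/K=O(1)$, the lemma follows by summing over $j$ and letting $N\to\infty$, then $\gamma\to0$, then $\eta\to0$.

*Step 2: preliminary estimates.* Let $I=\{i:|w_i|>\gamma\}$, so that $|I|\le\gamma^{-2}$. Let $\Delta'_a$ be $\Delta_a$ with the coordinates in $I$ set to zero. Put
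$$y_a=w\cdot\Delta'_a,\qquad r_a=\sum_{i\notin I}w_i^2|\Delta_{ia}| .$$
From (R1)–(R3),
$$\sum_ay_a^2\le Cd,\qquad\sum_ar_a\le Cd,\qquad\sum_ar_a^2\le C\gamma^2d+o(d).\tag{S6}$$
We claim that also
$$\sum_{a\notin\mathcal S}\min(y_a^2,|y_a|^3)\le C\gamma d+o(d),\tag{S7}$$
$$\sum_a|\Delta_{ia}|\,(|y_a|+r_a)=o(d)\quad\text{for each }i\in I.\tag{S8}$$

To prove these, split $y_a=y_a^<+y_a^>$ into the contributions of the coordinates with $|w_i|\le\delta$ and with $\delta<|w_i|\le\gamma$. Each part obeys the first bound in (S6). By Lemma 1(a,c), the sum of $(y_a^<)^2$ over any $O(d)$ features outside $\mathcal S$ is $o(d)$. There are $O(d)$ features with $|y_a^<|>\gamma$, so (S7) holds for $y^<$.

The part $y^>$ involves at most $\delta^{-2}$ coordinates, on which $w$ has $\ell_1$ norm at most $1/\delta$. By (R2), at most $C\delta^{-4}\omega d$ features meet two of these coordinates. They contribute at most $C\delta^{-6}\omega d=o(d)$. All other features have $|y_a^>|\le2\gamma$. This proves (S7).

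In (S8), the term $2p$ in the bound on $\Delta_{ia}$ contributes $O(p\sqrt{Kd})=o(d)$. It remains to sum over the $O(d)$ features with $\xi_{ia}\ne0$. By Cauchy–Schwarz, $|y_a^<|$ contributes $o(d)$ outside $\mathcal S$ and $O(\sqrt d/\delta)=o(d)$ inside it. By (R2), $|y_a^>|+r_a$ contributes $O(\omega d/\delta)=o(d)$.

*Step 3: large coordinates.* We have
$$R(\Delta_a)-R(\Delta_a')=\int_0^1\sum_{i\in I}\Delta_{ia}\Big[\partial_i\Psi\big(m+\Delta_a'+t(\Delta_a-\Delta_a')\big)-\partial_i\Psi(m)\Big]dt .$$
Now $\partial_i\Psi$ is the expectation of a function of $\sum_{k\ne i}w_ku_k$ whose first two derivatives are bounded. By (S4), the bracket is $O(|y_a|+r_a+\sum_{k\in I\setminus\{i\}}|\Delta_{ka}|)$. By (S8) and (R2), the sum over $a$ is $o(d)$.

*Step 4: expansion.* Taylor's formula gives, at any point $m$ of the cube,
$$\partial_i\Psi(m)=w_i\,\mathbb E_mF'+w_i^2(\tfrac12-m_i)\,\mathbb E_mF''+O_\eta(|w_i|^3).$$
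Put $\varphi(y)=\mathbb E_mF(w\cdot u+y)$. By (S4),
$$\mathbb E_{m+t\Delta_a'}F'=\varphi'(ty_a)+O_\eta(r_a),\qquad\mathbb E_{m+t\Delta_a'}F''=\varphi''(0)+O_\eta(|y_a|+r_a).$$
Integrating along the segment from $m$ to $m+\Delta'_a$, we obtain
$$R(\Delta_a')=\varphi(y_a)-\varphi(0)-\varphi'(0)y_a-\tfrac12\varphi''(0)\sum_{i\notin I}w_i^2\Delta_{ia}^2+O_\eta\big(r_a(|y_a|+r_a+\gamma)\big).$$
By (S6), the error terms sum to $O_\eta(\gamma d)+o(d)$.

For $a\notin\mathcal S$, the main term equals
$$\tfrac12\varphi''(0)\Big(y_a^2-\sum_{i\notin I}w_i^2\Delta_{ia}^2\Big)+O_\eta\big(\min(y_a^2,|y_a|^3)\big).$$
The first part is an off-diagonal quadratic form in the centred columns $X_a-\bar X$. Dropping $\bar X$ changes its sum by $o(d)$, by Lemma 1(c) and (R1). Its sum is then $o(d)$ by Lemma 1(b). The second part is controlled by (S7).

For $a\in\mathcal S$, use $\varphi'(t)-\varphi'(0)=G'(t)+O(1+\mathbb E_m|w\cdot u|)$ and $|y_a|\le\sqrt d$. The main term is
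$$G(y_a)+O\big(\sqrt d\,(1+\mathbb E_m|w\cdot u|)\big).$$
Here $y_a=w\cdot\Delta_a+O(1/\gamma)$. Over the other columns, $w\cdot\Delta_a$ has mean $w\cdot u_{ja}$. By (S3) it has bounded variance, and $\mathbb E|w\cdot u|$ is bounded. So the average of the main term is $G(w\cdot u_{ja})+O(\sqrt d/\gamma)$. Since $|\mathcal S|\sqrt d=o(d)$, (S5) follows. ∎

For the data distribution $P$, the Poisson limit of Section II gives
$$(u_{ja})_i=A(s_j)\,\xi_{ia}+B(s_j)\,\xi_{ia}^2+o(1)|\xi_{ia}|+O(p).\tag{S9}$$

## IV. Structure of optimal machines

In this section we consider any sequence of machines, with any numbers of hidden units, such that
$$D=o(N),\qquad\Omega\le(1+\rho)\beta K+o(N).\tag{S10}$$
We prove that statements (i)–(v) of Theorem 1 hold with $\varepsilon$ replaced by a sequence tending to zero. Note that $\sum_\mu\|w_\mu\|^2=O(N)$.

### A. Test distributions

Put $u=v-\bar v$ and $\theta'_\mu=\theta_\mu-w_\mu\cdot\bar v$. Up to a constant, $\log P_W=\hat g\cdot u+\mathcal H$, where
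$$\mathcal H=\sum_\mu G_\mu(w_\mu\cdot u),\qquad G_\mu(y)=\Gamma(y-\theta'_\mu)-\Gamma(-\theta'_\mu)-\Gamma'(-\theta'_\mu)\,y .$$
Each $G_\mu$ is nonnegative and satisfies the assumptions of Lemma 2, and $G_\mu''$ is increasing.

Let $Q$ be any joint law of $(a_1,\dots,a_L,v)$, and let $S_Q$ be the conditional entropy of $v$ given the $a_j$. The entropy of $v$ under $Q$ is at least $S_Q$. Under $P$ it is at most $S_P+o(N)$, because $z$ takes at most $\exp(CL\log d)=e^{o(N)}$ values. Since $\mathrm{KL}(Q\|P_W)\ge0$ and $D=o(N)$,
$$\hat g\cdot\mathbb E_Qu+\mathbb E_Q\mathcal H-\mathbb E_P\mathcal H\le S_P-S_Q+o(N).\tag{S11}$$

Most of our tests are *tilts*, in which $m_i$ is replaced by $m_i+tb_i$, with $b_i$ a function of the $a_j$. Fix an atom $s$ of $\nu$, and let $J$ be the set of slots of amplitude $s$. Note that $|J|d/K$ tends to a positive constant. Let $k_i=\sum_j|\xi_{ia_j}|$, a binomial variable with bounded mean. Given a matrix $\zeta$ with $|\zeta_{ia}|\le2|\xi_{ia}|$ and a cutoff $T$, set
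$$b_i=\Big(\sum_{j\in J}\zeta_{ia_j}-\bar b_i\Big)1\{k_i\le T\},\tag{S12}$$
where the constant $\bar b_i$ makes $\mathbb Eb_i=0$. On $\{k_i\le T\}$, $b_i$ is bounded and $m_i$ is bounded away from $0$ and $1$. So the tilt is well defined for small $|t|$, and it preserves the mean of $v$.

Write $\epsilon_T$ for errors that tend to zero as $T\to\infty$, uniformly in $N$. Write "err" for any quantity of the form $O(\epsilon_T|t|)+O_T(t^2)+o(1)$. We always let $N\to\infty$, then $t\to0$, then $T\to\infty$, so that $\mathrm{err}/t\to0$.

The derivative of the binary entropy at $m_i$ is $-f_i$. Also $\mathbb E[b_if_i]=\operatorname{Cov}(\sum_{j\in J}\zeta_{ia_j},f_i)+O(\epsilon_T)$. Therefore
$$S_P-S_Q=t\,\frac{|J|}K\,s\sum_{i,a}\zeta_{ia}\xi_{ia}+N\,\mathrm{err}.\tag{S13}$$
Moreover,
$$\mathbb E[b_i\mid a_j=a]=1\{j\in J\}\,\zeta_{ia}+O(\epsilon_T|\xi_{ia}|+p).\tag{S14}$$
To see this, note that the left side takes a single value on the features with $\xi_{ia}=0$. On the other features it differs from that value by $1\{j\in J\}\zeta_{ia}+O(\epsilon_T)$. The value is $O(p)$ because $\mathbb Eb_i=0$.

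### B. Weights

Write $A=A(s)$ and $r=B(s)/A\in[-1,1]$, and take $\zeta_{ia}=\xi_{ia}-r\xi_{ia}^2$. The tilted distribution comes from a link and has the same $\Pi$ as $P$. Put
$$Y_{\mu a}=\sum_iw_{i\mu}\xi_{ia},\qquad Y'_{\mu a}=\sum_iw_{i\mu}\xi_{ia}^2 .$$
Apply Lemma 2 to both distributions, insert (S9) and (S14), and bound the errors with (S1). This gives
$$\mathbb E_Q\mathcal H-\mathbb E_P\mathcal H=t\,\frac{|J|}K\sum_\mu\sum_{a\in\mathcal S(w_\mu)}G_\mu'\big(A(Y_{\mu a}+rY'_{\mu a})\big)\,(Y_{\mu a}-rY'_{\mu a})+N\,\mathrm{err}.$$
Since $G_\mu'(y)/y\in[0,1]$, each summand is $A(Y_{\mu a}^2-r^2Y'^2_{\mu a})$ times a number in $[0,1]$. It is thus at most $AY_{\mu a}^2$. Also $\sum\zeta_{ia}\xi_{ia}=(1+o(1))Kd$. Taking $t<0$ in (S11) and (S13), and using $s/A=\beta$, we find
$$\frac1d\sum_\mu\sum_{a\in\mathcal S(w_\mu)}Y_{\mu a}^2\ge\beta K-o(N).\tag{S15}$$

For each $\mu$, discard the visible units that belong to two features of $\mathcal S(w_\mu)$. There are at most $C\delta^{-4}\omega d$ of them. For $a\in\mathcal S(w_\mu)$, let $x_{\mu a}=d^{-1/2}\sum_iw_{i\mu}\xi_{ia}$, with the sum restricted to the remaining units. The vector $x_\mu$ differs from $(Y_{\mu a}/\sqrt d)_{a\in\mathcal S(w_\mu)}$ by at most $C\delta^{-3}\sqrt\omega\,|w_\mu|_2=o(|w_\mu|_2)$ in $\ell_2$. Its entries use disjoint parts of $w_\mu$, so
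$$|x_\mu|_2^2\le(1+o(1))|w_\mu|_2^2,\qquad|x_\mu|_2^2\le|x_\mu|_1^2\le|w_\mu|_1^2/d .$$
Compare these inequalities with (S15) and with the bound on $\Omega$ in (S10). Each of the four sums
$$\sum_\mu|w_\mu|_2^2,\qquad\sum_\mu|w_\mu|_1^2/d,\qquad\sum_\mu|x_\mu|_2^2,\qquad\sum_\mu|x_\mu|_1^2$$
must equal $\beta K+o(N)$. Since $|x|_2^2\le|x|_\infty|x|_1$, Cauchy–Schwarz gives $\sum_\mu|x_\mu|_\infty^2\ge\beta K-o(N)$.

Let $a(\mu)$ maximize $|x_{\mu a}|$, with an arbitrary choice if $\mathcal S(w_\mu)$ is empty. Put $e_a=\xi_a/\sqrt d$ and $c_\mu=w_\mu\cdot e_{a(\mu)}$. Then
$$\sum_\mu c_\mu^2=\beta K+o(N),\qquad\sum_\mu\|w_\mu-c_\mu e_{a(\mu)}\|^2=o(N).\tag{S16}$$
The $\ell_2$ part of the second statement follows by expanding the square. For the $\ell_1$ part, note that $w_\mu$ has $\ell_1$ norm at least $|c_\mu|\sqrt d$ on the support of $\xi_{a(\mu)}$. Its squared $\ell_1$ norm off that support is therefore at most $|w_\mu|_1^2-dc_\mu^2$, which sums to $o(Nd)$. On the support, the $\ell_1$ error is at most $\sqrt{2d}$ times the $\ell_2$ error.

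### C. Response to thermal noise

Let $R$ be the matrix $\Xi\Xi^\top/d$ with its diagonal set to zero. Its norm is bounded. For small $t\ge0$, let $Z\sim\mathcal N(0,\mathrm{Id}+tR)$ be independent of the $a_j$. Define $Q_t$ by drawing the $v_i$ independently with means
$$m_i'=\Phi\big(\sqrt2\,\Phi^{-1}(m_i)+Z_i\big),$$
where $\Phi$ is the standard normal distribution function.

The average of $m_i'$ over $Z$ is $m_i$. So $Q_0=P$, and given the $a_j$ every $Q_t$ has the same one-site marginals as the product measure $P$. Hence $S_P-S_{Q_t}$ is the mean conditional divergence of $Q_t$ from $P$. By data processing,
$$S_P-S_{Q_t}\le-\tfrac12\log\det(\mathrm{Id}+tR)\le Ct^2N.\tag{S17}$$
By (S3) and the Gaussian Poincaré inequality, the covariance of $v$ under $Q_t$ is bounded. In view of (S16), we may therefore replace each $w_\mu$ by $c_\mu e_{a(\mu)}$ in $\mathbb E_{Q_t}\mathcal H$, at a total cost $o(N)$.

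Fix a feature $a$ and put $y=e_a\cdot u$. For $i\ne k$ in the support of $\xi_a$, write $R_{ik}=\xi_{ia}\xi_{ka}/d+R'_{ik}$, and set $R'_{ii}=0$. By (R2), a unit vector $x$ on this support has $\mathcal S(x)\subset\{a\}$. If $\mathcal S(x)$ is empty, the term $a$ in Lemma 1(b) is itself $o(d)$. So in both cases that lemma gives $x^\top R'x=o(1)$. Thus $R'$ has norm $o(1)$, and $\sum|R'_{ik}|=o(d^{3/2})$.

Let $F$ have bounded second and third derivatives. Put $\Psi(m')=\mathbb E_{m'}F(y)$ and $q_i=\partial m_i'/\partial Z_i$. Gaussian interpolation gives
$$\frac d{dt}\mathbb E_{Q_t}F(y)=\frac12\,\mathbb E\sum_{i\ne k}R_{ik}\,q_iq_k\,\partial_i\partial_k\Psi(m'),$$
where
$$\partial_i\partial_k\Psi(m')=\frac{\xi_{ia}\xi_{ka}}d\big(\mathbb E_{m'}F''(y)+O(d^{-1/2})\big).$$
By the bounds on $R'$, the derivative equals $\frac12\mathbb E[\bar q^2F''(y)]+o(1)$, where $\bar q=d^{-1}\sum_i\xi_{ia}^2q_i$. The variance of $\bar q$ is $O(1/d)$, again by (S3) and Poincaré. Its mean $\bar q_a$ does not depend on $t$ and is at least $c$. We obtain a heat equation,
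$$\frac d{dt}\mathbb E_{Q_t}F(y)=\frac{\bar q_a^2}2\,\mathbb E_{Q_t}F''(y)+o(1).$$

Apply it at time $t'\le t$ to the convolution of $G$ with $\mathcal N(0,\eta^2+\bar q_a^2(t-t'))$, integrate over $t'$, and let $\eta\to0$. Uniformly over $a$ and over functions with $0\le G''\le1$, this gives
$$\mathbb E_{Q_t}G(y)=\mathbb E_PG(y+\bar q_a\sqrt t\,Z_0)+o(1),$$
with $Z_0$ an independent standard Gaussian. If $G''$ is monotone, keep the Taylor remainder only for the sign of $Z_0$ along which $G''$ increases. Then
$$\mathbb E_PG(y+\bar q_a\sqrt t\,Z_0)-\mathbb E_PG(y)\ge\tfrac14\,\bar q_a^2\,t\;\mathbb E_PG''(y).$$
Use this with $G=G_\mu(c_\mu\,\cdot)/c_\mu^2$ for each $c_\mu\ne0$. Insert the result in (S11) together with (S17), and let $t\to0$. We obtain
$$\sum_\mu c_\mu^2\,\mathbb E_PG_\mu''(c_\mu e_{a(\mu)}\cdot u)=o(N).$$

Under $P$ and given the $a_j$, the variable $y$ is a sum of independent terms bounded by $d^{-1/2}$. By (S3), its conditional mean is tight, and its conditional variance concentrates near a number that is at least $c$. The central limit theorem gives $P(y>T)\ge c_T$ and $P(y<-T)\ge c_T$ for each fixed $T$ and large $N$. Since $G_\mu''$ is monotone,
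$$\sum_\mu c_\mu^2\sup_{|y|\le T}G_\mu''(c_\mu y)=o(N)\qquad\text{for every fixed }T.\tag{S18}$$

### D. Effective temperature

Under $\Pi$ the variables $e_a\cdot u$ are uniformly sub-Gaussian. So (S18) implies $\sum_\mu\mathbb E_\Pi G_\mu(c_\mu e_{a(\mu)}\cdot u)=o(N)$. Since $\mathcal S(e_a)=\{a\}$, Lemma 2 with (S9) and (S16) gives
$$\mathbb E_P\mathcal H=\frac1K\sum_{\mu,j}G_\mu\big(c_\mu\sqrt d\,A(s_j)\big)+o(N).\tag{S19}$$

For a feature $a$, let $E_{ja}$ be the event that $a$ occupies slot $j$ and no other slot. These events are disjoint as $j$ varies, and each has probability $(1-o(1))/K$. Conditioning on $E_{ja}$ rather than on $a_j=a$ changes each coordinate of the mean of $u$ by $O(L/K)=O(1/d)$. Since $G_\mu\ge0$, Jensen's inequality gives, for any tilt $Q$,
$$\mathbb E_Q\mathcal H\ge\frac1K\sum_{\mu,j}G_\mu\big(w_\mu\cdot\mathbb E_Q[u\mid a_j=a(\mu)]\big)-o(N).$$
This bound does not require $Q$ to come from a link. Subtract (S19), and use convexity, (S9) and (S16):
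$$\mathbb E_Q\mathcal H-\mathbb E_P\mathcal H\ge\frac tK\sum_{\mu,j}G_\mu'\big(c_\mu\sqrt d\,A(s_j)\big)\;w_\mu\cdot\mathbb E[b\mid a_j=a(\mu)]-o(N).\tag{S20}$$

Let $\mathcal A$ be any set of features. Use the tilt (S12) with $\zeta_{ia}=\xi_{ia}1_{\mathcal A}(a)$ and $t<0$. Define
$$\kappa_\mu=\frac{G_\mu'(c_\mu\sqrt d\,A)}{c_\mu\sqrt d\,A}\in[0,1],$$
with $\kappa_\mu=0$ if $c_\mu=0$. Combining (S11), (S13), (S14) and (S20), we obtain
$$\sum_{\mu:\,a(\mu)\in\mathcal A}\kappa_\mu c_\mu^2\ge\beta|\mathcal A|-o(N),$$
uniformly in $\mathcal A$. Put $\beta_a=\sum_{\mu:\,a(\mu)=a}c_\mu^2$. Take first all features for $\mathcal A$, and then those with $\beta_a<\beta$. Since $\sum_a\beta_a=\beta K+o(N)$, we conclude that
$$\sum_\mu(1-\kappa_\mu)c_\mu^2=o(N),\qquad\sum_a|\beta_a-\beta|=o(N).\tag{S21}$$

### E. Fields

Let $\phi_i$ be the sign of $\hat g_i-g$. Tilt by $b_i=\phi_i1\{k_i\le T\}$ with $t>0$; this tilt changes the mean of $v$. By (S16), (S21) and (R3),
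$$\sum_\mu(w_\mu\cdot\phi)^2\le2\sum_a\beta_a(e_a\cdot\phi)^2+o(Nd)=o(Nd).$$
Also $\mathbb E[b_i\mid a_j=a]=\phi_i+O(\epsilon_T)$. So the right side of (S20) is $N\,\mathrm{err}$.

Put $\pi_i=P(k_i\le T)$, which is at least $1/2$ for large $T$. Then $\hat g\cdot\mathbb E_Qu=t\sum_i\phi_i\pi_i\hat g_i$. Since $\mathbb Ef_i=g+o(1)$, we also have $S_P-S_Q=tg\sum_i\phi_i\pi_i+N\,\mathrm{err}$. Now (S11) gives $\sum_i|\hat g_i-g|=o(N)$, which is statement (iv).

### F. Thresholds and representation

By (S16), (S18), (S21) and Markov's inequality, there are $\epsilon_N\to0$ and a set $\mathcal G$ with $\sum_{\mu\notin\mathcal G}(c_\mu^2+|w_\mu|_2^2)=o(N)$, such that every $\mu\in\mathcal G$ has $c_\mu\ne0$ and
$$\|w_\mu-c_\mu e_{a(\mu)}\|\le\epsilon_N|c_\mu|,\qquad\sup_{|y|\le1/\epsilon_N}G_\mu''(c_\mu y)\le\epsilon_N,\qquad\kappa_\mu\ge1-\epsilon_N .$$

The number $\kappa_\mu$ is the average of the increasing function $G_\mu''$ between $0$ and $c_\mu\sqrt d\,A$. Since $G_\mu''(0)\le\epsilon_N$, this forces $c_\mu>0$. Statements (i) and (ii) follow.

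Next, $G_\mu''(\theta'_\mu)=1-2/\pi$. The second condition above therefore gives $\theta'_\mu>c_\mu/\epsilon_N$, and the third gives $\theta'_\mu\le C\epsilon_Nc_\mu\sqrt d$. By (S3) and Chebyshev's inequality, $P(h_\mu>0)\le C\epsilon_N^2$. This is statement (iii).

For (v), fix $\mu\in\mathcal G$ and $a=a(\mu)$. By (S3), we may replace $h_\mu/c_\mu$ by $\tilde h=(e_a\cdot u-\theta'_\mu/c_\mu)_+$. Put $\tilde z=\sqrt d\,z_a/\beta$. On $E_{ja}$ we have $\tilde z=\sqrt d\,A(s_j)$, by (S2). Conditionally on the same event, $e_a\cdot u$ has mean $\sqrt d\,(A(s_j)+o(1))$ and bounded variance. So, with $E=\bigcup_jE_{ja}$,
$$\mathbb E[(\tilde h-\tilde z)^2;E]=o(1).$$
In particular, $\mathbb E[\tilde h^2;E]$ and $\mathbb E[\tilde z^2;E]$ both equal $(d/K)\sum_jA(s_j)^2+o(1)$.

This is also the value of the full second moments. For $\tilde z$ it is a direct computation. For $\tilde h$ it follows from Lemma 2 applied to $\frac12(y-\theta'_\mu/c_\mu)_+^2$, whose $\Pi$ term is $o(1)$ because $\theta'_\mu/c_\mu\to\infty$. Both variables are therefore negligible in mean square outside $E$, and (v) follows. ∎

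## V. Training on a finite sample

We now prove Theorem 1. Write $\mathbb E_n$ for the average over the $n$ examples. By symmetrization, contraction and the maximal inequality for bounded variables [13],
$$\mathbb E\,|\mathbb E_nu|_\infty\le C\sqrt{\frac{\log N}n},\qquad\mathbb E\sup_{|w|_1,\,|\theta|\le\sqrt d}\big|(\mathbb E_n-\mathbb E_P)(w\cdot u-\theta)_+^2\big|\le Cd\sqrt{\frac{\log N}n}.$$
By assumption, $d\sqrt{\log N/n}\to0$.

The second derivative of $y\mapsto G_\mu(\|w_\mu\|y)/\|w_\mu\|^2$ is a distribution function. So, on $|y|\le\sqrt d$, this function is an average of the functions $\frac12(y-\theta)_+^2$ with $|\theta|\le\sqrt d$, plus an affine function whose slope is at most $\sqrt d$ in absolute value. With high probability, and simultaneously for all machines, we therefore have
$$|(\mathbb E_n-\mathbb E_P)\log P_W|\le o(1)\,(\Omega+|\hat g|_1).$$

The $\bar v_i$ are bounded away from $0$ and $1$, and $\mathcal H\ge0$. Hence $\log\sum_ve^{\hat g\cdot u+\mathcal H}\ge c|\hat g|_1$. Since $\mathbb E_P\mathcal H\le C\Omega$ by (S3), it follows that $D\ge c|\hat g|_1-C\Omega-N$. Thus, uniformly over all machines,
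$$-\mathcal L=\mathrm{Ent}(P)+D+\lambda\Omega+o(1)\,(N+D+\Omega).$$

Compare a trained machine with the reference machine, padded with $M-K$ units of zero weight. The latter has $D=o(N)$ and $\Omega=(1+\rho)\beta K+o(N)$. For fixed $\lambda\le1$ and large $N$, every trained machine therefore satisfies
$$D\le C\lambda N,\qquad\Omega\le(1+\rho)\beta K+2\lambda N .$$

Suppose the theorem failed for some $\varepsilon$. We could then choose $\lambda\to0$ and $N\to\infty$ along a sequence, with features and samples in the events above, and trained machines violating its conclusion. These machines would satisfy (S10), contradicting Section IV. ∎

## VI. Machines that merge or split the features

### A. Merging

Choose a prime $k$ between $\frac12(d/\log N)^{1/10}$ and $(d/\log N)^{1/10}$. Let $\mathcal I$ be the incidence matrix of the projective plane of order $k$, which has size $k_0=k^2+k+1$. Its rows and columns sum to $k+1$, and $\mathcal I\mathcal I^\top=k\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$. The matrix
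$$\frac1{\sqrt k}\Big(\mathcal I-\frac{k+1-\sqrt k}{k_0}\,\mathbf 1\mathbf 1^\top\Big)$$
fixes $\mathbf 1$ and is an isometry of $\mathbf 1^\perp$, so it is orthogonal. Its entries are at most $k^{-1/2}$ in absolute value, and its rows and columns have $\ell_1$ norm at most $3\sqrt k$. The negative part of each column has squared norm at most $2/k$.

Let $O$ be the $K\times K$ block-diagonal matrix made of as many copies of this block as possible, completed by the identity on the remaining $o(K)$ indices. Take
$$W=\sqrt{\beta/d}\;\Xi\,O^\top,$$
with the fields and thresholds of the reference machine. The sum of the squared weights is unchanged. We repeat Section II.A, with two changes.

In the upper bound, $z'=\sqrt{\beta/d}\,O^\top h$ now satisfies $|z'|_\infty\le Ck$. The signs of its entries do not matter, by symmetry of $\xi$. Bernstein's inequality bounds the probability of a deviation $\epsilon N$ by $2e^{-c_\epsilon N/k^2}$. This is still enough for the union bound, since $k^2\log\theta/\theta\to0$.

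In the lower bound, write $O=O_+-O_-$ entrywise and take $h=\sqrt{d/\beta}\,O_+z$. Then $\theta|h|_1\le CN\theta\sqrt{k/d}=o(N)$, and
$$\mathbb E|O_-z|_2^2\le CL/k+CL^2k/K=o(L).$$
So $h$ is within $o(\sqrt N)$ of $\sqrt{d/\beta}\,Oz$ in mean square. By (R3), $Wh$ is within $o(\sqrt N)$ of $\Xi z$. The lower bound changes by $o(N)$, and hence $D=o(N)$.

By Bernstein's inequality, $|e_a\cdot e_{a'}|\le C\sqrt{\log N/d}=o(1/k)$ for all $a\ne a'$, with high probability. Each unit in a block therefore has $|w_\mu|_2^2=\beta+o(1)$ and $\max_a|w_\mu\cdot e_a|=O(k^{-1/2})$.

Finally, $\sqrt{N/\beta}\,w_{i\mu}=p^{-1/2}\sum_aO_{\mu a}\xi_{ia}$ has variance one, and its independent terms are bounded by $(kp)^{-1/2}$. If $p\ge N^{-1/12}$ then $kp\to\infty$, and the central limit theorem applies. This proves Theorem 2(a).

### B. Splitting

Divide the visible units into two halves, and put on each half its own reference machine. This gives $2K$ hidden units, whose weights are $\sqrt{2\beta/d}\,\xi_a$ restricted to one half.

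The partition function factorizes over the halves. The lower bound of Section II.A used only the conditional entropy given $z$, which is additive over the halves. Applying that section to each half gives $D=o(N)$.

Each unit has $|w_\mu|_1^2=(1+o(1))\beta d/2$, so the total is $(1+o(1))\beta Kd$, as for the reference machine. Its cosine with the feature it comes from is $2^{-1/2}+o(1)$. Its cosine with any other feature is $o(1)$, by (R2). This proves Theorem 2(b). ∎
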